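\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\title{A Cubic Sample Threshold for Learning Random Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A binary automaton on $n$ states has independent uniform transitions and
independent fair accepting bits. A learner sees uniform words of one length
$m\ge20\log_2n$ with their final labels, which may be flipped at random.
Exhaustive search needs $O(n\log n)$ examples. Cheng recently gave a
polynomial-time learner, whose explicit sample bound at $m=n$ has degree
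$573722$. We show that $n^{3+\epsilon}$ examples suffice, in polynomial time,
to recover the recurrent transitions exactly and to predict fresh labels.

We also prove a lower bound with the same exponent. For word lengths up to a
small power of $n$, and even at a vanishing noise rate, no predictor of degree
$n^{o(1)}$ in $n^{3-\epsilon}$ examples has nonvanishing correlation with a
fresh label. This is evidence that efficient learning requires a cubic sample,
although a nearly linear sample contains enough information.
\end{abstract}

\section{Introduction}
Suppose that an automaton is drawn at random, and that we see only random
words and whether it accepts them. Fish and Reyzin~\cite{FR} asked how hard it
is to predict the label of a new word. There are $n^{2n}2^n$ targets, so
$O(n\log n)$ examples give any fixed accuracy when computation is free.
Cheng~\cite{Cheng} proved that polynomial time is enough. The explicit schedule
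in that paper uses about $n^{573722}$ examples, and its first open problem
concerns reducing this exponent. We reduce it to three, and show that
low-degree methods cannot go further.

\paragraph{Model.}
The $2n$ transitions are independent and uniform in $[n]$. We write $xv$ for
the state reached from $x$ by the word $v$. The signs $\xi(x)$ are independent
and fair, the start $s$ is fixed, and the target is $f(w)=\xi(sw)$. Each of
the $N$ examples is a uniform $W\in\{0,1\}^m$ with a label $Y$, equal to
$f(W)$ flipped independently with a known probability $\eta$. The risk of a
predictor is its probability of disagreeing with $f$ on a fresh word $W_0$.
A \emph{class} is a maximal set of states with the same ordered pair of
successors. The letters act on classes, and a class is recurrent if it
contains a recurrent state. We write $\log$ for $\log_2$.

\begin{theorem}[Learning above the threshold]\label{thm:up}
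Fix $\epsilon>0$ and $\eta\in[0,1/2)$. There is an algorithm that takes
$\lceil n^{3+\epsilon}\rceil$ examples of any length $m\ge20\log n$ and runs in
time polynomial in $n,m$. With probability $1-o(1)$ over the target, the sample
and its own coins, it returns the transition table of the recurrent classes,
up to renaming, and a predictor of risk at most $n^{-1/5}$.
\end{theorem}

A real-valued predictor $\widehat f$ has \emph{degree at most $D$} if it is a
sum of arbitrary functions, each depending on $W_0$ and at most $D$ examples.

\begin{theorem}[Failure below the threshold]\label{thm:low}
For every $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for
large $n$. Let $N\le n^{3-\epsilon}$, $20\log n\le m\le n^c$ and
$n^{-c}\le\eta<1/2$. Every predictor of degree at most $n^c$ satisfies
\[
 \E[\widehat f\,f(W_0)]\le n^{-1/4}\,(\E\widehat f^{\,2})^{1/2}.
\]
In particular its mean squared error is at least $1-n^{-1/2}$.
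\end{theorem}

Theorem~\ref{thm:low} is unconditional, but it concerns a restricted class of
predictors. It does not exclude every polynomial-time algorithm.

\paragraph{Where the exponent comes from.}
Specifying one more letter of a suffix moves the mean label by about
$n^{-1/2}$. Seeing this change at depth $j$ takes $n2^j$ examples. A table of
suffix means, indexed by histories and tests, can have rank $n$ only when
$2^j\ge n^2$. The learner works with a table just above this size. It finds
individual states in the table (Section~\ref{sec:iso}) and explores the
automaton from them (Section~\ref{sec:rec}). Below this size the visible means
have small higher cumulants, and a predictor cannot combine them into
information about a long word (Section~\ref{sec:low}). The appendices prove
the estimates on the random table.

\section{Isolating states from terminal labels}\label{sec:iso}
In this section and the next, fix $\epsilon<1/100$ and use four independent
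batches of $n^{3+5\epsilon}$ examples. Rescaling $\epsilon$ gives
Theorem~\ref{thm:up}. The constant $\delta>0$ depends only on $\epsilon$ and
may decrease from line to line. Norms are Euclidean or operator norms.

Let $T_u(x,y)=\ind\{xu=y\}$ and $P=(T_0+T_1)/2$, with stationary row $\pi$. Put
\[
 b=\lceil(1+\epsilon)\log n\rceil,\quad B=2^b,\quad
 \ell=\lceil\epsilon\log n\rceil,\quad \Delta=\tfrac n2\,\pi(T_0-T_1).
\]
The history matrix $U$ has the $2B$ rows $B^{-1/2}\Delta T_u$ and
$(n/B)^{1/2}\pi T_u$, for $|u|=b$. The test matrix has entries
$V(x,v)=B^{-1/2}\xi(xv)$, for $|v|=b$. Its rows $V_x$ are unit vectors and
depend only on the class of $x$. With $w$ uniform of length $\ell$, define
\begin{gather*}
 \mu=n\pi T_{0^\ell},\qquad a_w=\Delta T_{w0^\ell},\qquad
 S=\E_w\,a_w^\top a_w,\\
 C_*=V^\top\diag(\mu)V,\qquad C_w=V^\top\diag(a_w)V,\qquad
 \Sigma=\E_w\,C_w^2 .
\end{gather*}

\begin{proposition}[A typical target]\label{prop:table}
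With probability $1-o(1)$, $\pi$ is unique and the following hold.
\begin{enumerate}
\item[(a)] For $t\le100\log n$, every word of length $t$ has fibers of size at
most $n^{o(1)}$, and $\|P^t-\ind\pi\|\le n^{o(1)}2^{-t/2}$. Recurrent states
satisfy $n^{-2}\le\pi_x\le n^{-1+o(1)}$.
\item[(b)] $\|U^\top U-n\diag\pi\|\le n^{-\delta}$ and $\|V\|\le n^{o(1)}$.
\item[(c)] Every entry of $S-\diag\mu$ has absolute value at most
$n^{-\delta}$.
\item[(d)] States in different classes have $|\langle V_x,V_y\rangle|\le32/33$.
\item[(e)] At least $n^{1-o(1)}$ states are \emph{isolated}: $\mu_x\ge1$, and
both $V_xC_*V_x^\top$ and $V_x\Sigma V_x^\top$ are at most $(1+o(1))\mu_x$.
\item[(f)] If $x,y$ are in different classes, there is a word $v$ of length
$2\ell$ such that $xv,yv$ are in different classes and $\pi_{xv}\ge1/(2n)$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:table} gives the proof. Fix such a target. By (a), the
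matrices $T_u$ used below have norm at most $n^{o(1)}$, and the entries of
$\mu$ and $a_w$ obey the same bound.

\paragraph{Probes.}
A \emph{probe} is a real function $\alpha$ on the words of one length
$h\le7\log n$. Its \emph{measure} is $\nu=\E_u\alpha(u)\pi T_u$ and its
\emph{cost} is $\E_u\alpha(u)^2$. For an example ending in $uv$, with $|u|=h$
and $|v|=b$, form the vector $\sqrt B\,\alpha(u)Ye_v/(1-2\eta)$. At least
$11\log n$ letters precede $u$, so the state before $u$ has law within
$n^{-4}$ of $\pi$. The vector therefore has mean $\nu V$, up to a negligible
bias, and second moment $O(B\cdot\mathrm{cost})$. Its inner product with a
fixed unit vector has second moment $O(\mathrm{cost})$. Coordinatewise medians
of means on one batch thus estimate
\begin{equation}\label{eq:est}
 \nu V\ \text{ if }B\cdot\mathrm{cost}\le n^{3+4\epsilon+o(1)},\qquad
 \langle\nu V,z\rangle\ \text{ if }\mathrm{cost}\le n^{3+4\epsilon+o(1)},
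\end{equation}
to error $o(1)$, for any fixed polynomial list of probes and bounded
vectors $z$.

Appending a word $u$ to a probe multiplies its measure by $T_u$ and its cost
by $2^{|u|}$. A probe \emph{represents} the class of $x$ with sign
$\varsigma\in\{\pm1\}$ if
\begin{equation}\label{eq:rep}
 \|\nu T_uV-\varsigma V_{xu}\|\le1/1000
 \qquad\text{whenever }h+|u|\le7\log n .
\end{equation}
Appending letters follows the transitions of the represented class. Averaging
probes of the same length, class and sign preserves~\eqref{eq:rep}.

\begin{lemma}[Origins]\label{lem:origins}
From the first batch one can compute in polynomial time, with probability
$1-o(1)$, a list of $n^{1-o(1)}$ probes that represent distinct recurrent
classes. They have length $b+2\ell+2$ and cost at most $n^{2+\epsilon+o(1)}$.
\end{lemma}

\begin{proof}
\emph{Observable matrices.} Each entry of $H_u=UT_uV$ is a combination of two
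suffix means. An example contributes to the empirical version $\widehat H_u$
with probability $2^{-|u|}$. It then contributes two entries of size
$O(nB2^{|u|})$, at a uniform history and test. The matrix variance is
$O(n^2B2^{|u|})$. Matrix Bernstein~\cite{Tropp} gives
$\|\widehat H_u-H_u\|\le n^{-\delta}$ for all $|u|\le2\ell+1$. Since
$T_u^\top\diag(\pi)T_u=\diag(\pi T_u)$, part (b) shows that
\[
 \widehat C_*=\widehat H_{0^\ell}^\top\widehat H_{0^\ell},\qquad
 \widehat C_w=\tfrac12\sum_{i=0}^1(-1)^i
    \widehat H_{iw0^\ell}^\top\widehat H_{iw0^\ell},\qquad
 \widehat\Sigma=\E_w\widehat C_w^2
\]
are within $n^{-\delta}$ of $C_*$, $C_w$ and $\Sigma$.

\emph{A test for a single class.} Fix a small absolute constant $\zeta$. For a
unit vector $z\in\mathbb R^B$ put $g(w)=z^\top\widehat C_wz$ and
$\widehat m=z^\top\widehat C_*z$. Accept $z$ if
\[
 \widehat m\ge1/2\qquad\text{and}\qquad \E_wg(w)^2\ge(1-\zeta)\widehat m .
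\]
Write $c_y=\langle V_y,z\rangle$, so $|c_y|\le1$ and $\sum c_y^2\le n^{o(1)}$.
Then $\widehat m=\sum\mu_yc_y^2+o(1)$, and (c) gives
$\E g^2=\sum\mu_yc_y^4+o(1)$. For an accepted vector,
\[
 \textstyle\sum_y\mu_yc_y^2(1-c_y^2)\le2\zeta\sum_y\mu_yc_y^2 .
\]
Some recurrent $x$ therefore has $c_x^2\ge1-2\zeta$. By (d), $1-c_y^2$ is
bounded below outside the class of $x$. Those states carry an $O(\zeta)$
fraction of $\sum\mu_yc_y^2$.

Now consider
\[
 \nu=\frac1{2\widehat m}\,\E_w\,g(w)\sum_{i=0}^1(-1)^i
      (\widehat H_{iw0^\ell}z)^\top U\,T_{iw0^\ell}.
\]
This is the measure of a known probe. Its cost has a factor $n^2$ from
$\Delta$, a factor $2^\ell$ from the word $0^\ell$, and otherwise only
$n^{o(1)}$. By (b), $\widehat m\nu$ is within $n^{-\delta}$ in norm of the
vector with entries $c_y\E_wg(w)a_w(y)$. By (c), it is therefore within
$n^{-\delta}$ of $(\mu_yc_y^3)_y$. After division by $\widehat m$, this last
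vector has mass $\pm1+O(\zeta)$ on the class of $x$ and absolute mass
$O(\zeta)$ elsewhere. The remainder stays $o(1)$ after multiplication by
$T_uV$. This proves~\eqref{eq:rep} for small $\zeta$. Two accepted vectors
give the same class exactly when $|\langle z,z'\rangle|>0.99$, so duplicates
can be removed.

\emph{Finding vectors that pass.} We use the Gaussian contraction
of~\cite{MSS,SS}. Fix a large constant $\Lambda$. For each power of two
$\kappa\le2n$, let $\Pi$ project onto the eigenvalues of $\widehat\Sigma$ that
are at most $\Lambda\kappa$. Draw independent standard Gaussians $G_w$, and
take a top unit eigenvector $z_0$ of
\[
 Z=2^{-\ell/2}\textstyle\sum_wG_w\,\Pi\widehat C_w\Pi .
\]
Minimize $z^\top\widehat C_*z$ over $\|z-z_0\|\le3\Lambda^{-1/2}$, normalize
the minimizer, and apply the test. Repeat $n^{\Lambda^4+1}$ times.

Let $x$ be isolated and $\mu_x\le\kappa<2\mu_x$. By (e),
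$\|V_x-V_x\Pi\|^2\le2/\Lambda$. Let $G$ be the Gaussian coordinate in the
direction $(a_w(x))_w$. By (c), its coefficient in $Z$ is
$\sqrt{\mu_x}\,\Pi V_x^\top V_x\Pi+o(1)$. The rest of $Z$ is independent of $G$
and has matrix variance at most $\|\Pi\widehat\Sigma\Pi\|\le\Lambda\kappa$. Its
norm is thus at most $3\sqrt{\Lambda\kappa\ln n}$ with probability
$1-o(1)$~\cite{Tropp}. With probability at least $n^{-\Lambda^4}$ we also have
$G\ge\Lambda^2\sqrt{\ln n}$. Then the rank-one term exceeds the rest by a
factor of order $\Lambda^{3/2}$, and $z_0$ is within $3\Lambda^{-1/2}$ of
$\pm V_x$. One of $\pm V_x$ is then feasible in the minimization, so
\[
 \widehat m\le(1+O(\Lambda^{-1/2}))\mu_x,\qquad
 \min(\widehat m,\E g^2)\ge(1-O(\Lambda^{-1/2}))\mu_x .
\]
The vector is accepted if $\Lambda$ is large. Hence every isolated state is
found with high probability. A class has at most $n^{o(1)}$ members by (a).
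\end{proof}

\section{Recovering the recurrent transitions}\label{sec:rec}
Following one long word from one origin would be too expensive. We average
over all origins and all words whose paths are already known.

The learner keeps a set of known classes, initially the $n_0=n^{1-o(1)}$
origins, and a partial transition table on them. Each class keeps its first
probe as a reference. Each known transition stores the relative sign between
the extended reference of its source and the reference of its target. Relative
signs along known paths are therefore known.

Let $L=\lceil5\log n\rceil$. The \emph{flow} of a known class at time $t\le L$
is the fraction $p$ of pairs (origin, word of length $t$) that reach it along
known transitions. Append each such word to its origin, align the signs, and
average. The result represents the class. A fixed word occurs with at most
$n^{o(1)}$ origins, by the fiber bound. Different words give disjoint supports.
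The cost is therefore at most
\begin{equation}\label{eq:cost}
 \frac{n^{o(1)}\cdot2^t\,n^{2+\epsilon+o(1)}}{p\,n_02^t}
 =\frac{n^{1+\epsilon+o(1)}}p .
\end{equation}

To \emph{explore at level $p_0$}, repeatedly choose an unknown transition out
of a class with flow at least $p_0$ at some time. Append its letter to the
averaged probe, and decide whether the result represents a known class or a
new one. Suppose these decisions are correct and the exploration has stopped.
If the class of $x$ is unknown or has an unknown transition, then
\begin{equation}\label{eq:left}
 \pi_x\le n^{o(1)}p_0 .
\end{equation}
Indeed, let $x$ be recurrent. By (a), a walk of length $L$ from a uniform
origin ends at $x$ with probability at least $\pi_x/2$. Every such walk
reaches, along known transitions, a class with an unknown transition. Thus
$\pi_x/2\le\sum_{t\le L}\sum_yp_0P^{L-t}(y,x)$, and the fiber bound controls
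the inner sum.

\paragraph{States of ordinary mass.}
Use the second batch to explore at level $n^{-1-\epsilon}$. By~\eqref{eq:est}
and~\eqref{eq:cost}, each probe yields a vector within $1/500$ of $\pm V_x$.
By (d), two probes represent the same class exactly when these vectors have
inner product above $0.99$ in absolute value. The inner product also gives the
relative sign. Keep one vector for each class found, and call this list the
\emph{dictionary}. By~\eqref{eq:left}, it covers every state of mass at least
$1/(2n)$.

\paragraph{Rare states.}
Use the third batch to continue at level $n^{-2-\epsilon}$. Whole vectors are
now too expensive, but inner products are not. For a probe representing $x$,
append each word $v$ of length $2\ell$ and estimate the inner products with
the dictionary. The cost is at most $n^{3+4\epsilon+o(1)}$. We learn which
dictionary class, if any, contains $xv$, together with a relative sign. By
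(f), these data distinguish all classes, and some $xv$ is in the dictionary.
They therefore supply the required comparisons and signs.

In either stage, the probes used before the first wrong comparison are
determined by the target and the earlier batches. So~\eqref{eq:est} applies to
a fixed list, and with high probability no comparison is wrong. Recurrent
states have mass at least $n^{-2}$. By~\eqref{eq:left}, all recurrent
transitions are found.

\paragraph{Prediction.}
Split the fourth batch by its first $\lceil1.5\log n\rceil$ letters. By (a),
all but an $n^{-1/4+o(1)}$ fraction of these prefixes end at a recurrent
state. In each bin, try every class as the start for the remaining letters,
and assign to each final transition its majority label. Keep the class with
the fewest mistakes. This minimizes empirical error over at most $n4^n$
predictors, and one of them is exact if the prefix ends at a recurrent state.
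With high probability every bin has $n^{3/2}$ examples. Hoeffding's inequality
then gives risk $O(n^{-1/4}/(1-2\eta))$ in all these bins. This proves
Theorem~\ref{thm:up}.

\section{Predictors of low degree}\label{sec:low}
We prove Theorem~\ref{thm:low} by a dual certificate, in the spirit of Sohn
and Wein~\cite{SohnWein}. We express the correlation with the test label as a
combination, with small coefficients, of functionals that are bounded by the
norm of the predictor. Choose $\gamma>0$ small in terms of $\epsilon$, and put
$c=\gamma^3/3$ and $D=\lfloor n^c\rfloor$. Fix $W_0$ until the last step.

\paragraph{Suffix coordinates.}
Let $\lambda$ be the uniform row and $M_a=T_a-\ind\lambda$, and let $M_v$ be
the product along $v$. Since $M_a\ind=0$, we have
\begin{equation}\label{eq:center}
 T_v=M_v+\ind\,\lambda T_{v'},
\end{equation}
where $v'$ is $v$ without its first letter. Put $g_v=\lambda M_v\xi$ for
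$|v|<m$, and $g_v=(M_v\xi)(s)$ for $|v|=m$. Then $f(w)$ is the sum of $g_v$
over the suffixes $v$ of $w$. Given the target, the mean of $\widehat f$ is a
polynomial $Q$ of degree at most $D$ in $f$, and hence in the $g_v$.

For a list $\bu=(u_1,\dots,u_k)$ of words, write $|\bu|$ for its total length
and $g_\bu=\prod g_{u_i}$. Define
\[
 e_\bu=\sum\ \prod_{\text{steps }x\xrightarrow{a}y}M_a(x,y)
        \prod_{\text{endpoints }x}\xi(x),
\]
where the sum is over $k$ vertex-disjoint simple paths in $[n]$, labeled by
$u_1,\dots,u_k$. Summands with different sets of source cells $(x,a)$ or of
endpoints are orthogonal. Each row of $M_a$ has covariance at most $I/n$. A
list has at most $n^{|\bu|+k}$ path families, and each family has $k!$
orderings. Hence, for lists of $k$ words,
\begin{equation}\label{eq:bessel}
 \textstyle\E(\sum_\bu c_\bu e_\bu)^2\le k!\,n^k\sum_\bu c_\bu^2 .
\end{equation}

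\paragraph{Cumulants.}
Rare tables with small dense subgraphs would dominate the high moments.
Appendix~\ref{app:walks} constructs a weight $\psi$ that removes them. It
depends only on the table, and for an event $\mathcal G$ it satisfies
\begin{equation}\label{eq:psi}
 \Pr(\mathcal G^c)\le n^{-0.9},\qquad
 \|\psi-\ind_{\mathcal G}\|_2\le n^{-K/5},\qquad K=\lceil n^{\gamma^2}\rceil .
\end{equation}
Let $\kappa(\bu;\bv)$ be the joint cumulant associated with the moments
$\E[\psi e_\bu g_\bv]/\E\psi$. Thus it is the usual alternating sum over
partitions of the entries of both lists.

\begin{proposition}[Cumulant bounds]\label{prop:cum}
Let $\bu,\bv$ have $k,d\le D+1$ words of length at most $m$. Suppose $d_0$
words of $\bv$ have length $m$, and put $\Xi=|\bu|+|\bv|+(k+d)\log n$.
\begin{enumerate}
\item[(i)] The cumulant vanishes if $d<k$, and always
$|\kappa(\bu;\bv)|\le2^{O(\gamma\Xi)}n^{1-d+d_0}$. If $k=d=1$ and $d_0=0$, then
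$|\kappa(\bu;\bv)-\ind\{\bu=\bv\}|\le2^{O(\gamma\Xi)}/n$.
\item[(ii)] Fix all word lengths. Outside a set $\mathcal S$ of pairs
$(\bu,\bv)$ we have $|\kappa|\le2^{-10\Xi}$. Each $\bu$ occurs in at most
$2^{(|\bv|-|\bu|)/2+O(\gamma\Xi)}$ pairs of $\mathcal S$, and each $\bv$ in at
most $2^{O(\gamma\Xi)}$.
\end{enumerate}
\end{proposition}

The implied constants are absolute. Appendix~\ref{app:cum} gives the proof.

\paragraph{Bounded functionals.}
Put $\ell_*=(2-\epsilon)\log n$. Call $v$ \emph{short} if $|v|\le\ell_*$ and
\emph{long} otherwise. Give it the weight
\[
 \omega(v)=n2^{(\ell_*-|v|)/2}\ \text{ (short)},\qquad
 \omega(v)=n2^{\ell_*-|v|}\ \text{ (long)}.
\]
For a tensor indexed by lists of $k$ words, let
$\|c\|_\omega^2=\sum_\bu c_\bu^2\prod_i\omega(u_i)$. For a sequence of tensors
$c_k$ of orders $k\le D$, let $\|c\|_*=\sum_kn^{\epsilon k/20}\|c_k\|_\omega$.
Split a list into its short and long entries, and define
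\[
 \mathcal L_\bu=\E\big[\psi\,e_{\bu^{\rm short}}\,
                (\partial_{\bu^{\rm long}}Q)(g)\big].
\]

\begin{lemma}\label{lem:dual}
$|\sum_\bu c_\bu\mathcal L_\bu|\le2\|c\|_*\,\|\widehat f\|_2$.
\end{lemma}

\begin{proof}
Put $\theta=1-2\eta$. Given $f$ and $W$, the label has law
$(1+\theta f(W)Y)/2$. The score $\theta Y/(1+\theta f(W)Y)$ has mean zero and
variance $\theta^2/(1-\theta^2)\le n^c$. A derivative $\nabla^jQ(f)[\Phi]$ is
the conditional expectation of $\widehat f$ times a sum over ordered
$j$-tuples of distinct examples. Each summand is $\Phi$ at their words times
their scores. Different sets of examples give orthogonal summands. We obtain
Bhattacharyya's bound
\[
 |\nabla^jQ(f)[\Phi]|^2\le j!\,(n^cN)^j\,\|\Phi\|_{L^2}^2\,
 \E[\widehat f^{\,2}\mid f].
\]
The derivative in $g_v$ is in the direction of the indicator $I_v$ of the
suffix $v$, and $\|\sum c_vI_v\|_{L^2}^2\le(m+1)\sum c_v^22^{-|v|}$.

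Fix the order $k$ and the set of long positions. Apply these two bounds to the
long positions, and then~\eqref{eq:bessel} to the short ones. The weight
$\psi$ at most doubles the latter norm: by~\eqref{eq:psi} it is within
$n^{-K/5}$ of an indicator, while a unit combination of the $e_\bu$ on short
lists is bounded by $n^{O(k)}$. A long word costs $N2^{-|v|}\le\omega(v)$, and
a short word costs $n\le\omega(v)$. The other factors, including the $2^k$
choices of positions, total at most $n^{O(ck)}\le n^{\epsilon k/20}$.
\end{proof}

\paragraph{The certificate.}
Use formal variables $t_v$, and let $t^\bv$ be their product over a list. Put
\[
 K_\bu(t)=\sum_d\frac1{d!}\sum_{\bv}\kappa(\bu;\bv)t^\bv,\qquad
 K_*(t)=\sum_d\frac1{d!}\sum_{\bv}\kappa(\varnothing;W_0,\bv)t^\bv,
\]
where the inner sums run over lists of $d$ words. Let $P_\bu(t)$ be
$t^{\bu^{\rm long}}$ times the sum, over partitions of $\bu^{\rm short}$ into
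blocks, of the product of the series $K_{\rm block}(t)$. With
$Z(t)=\E[\psi e^{\langle t,g\rangle}]$, the moment--cumulant formula gives
\[
 t^{\bu^{\rm long}}\E[\psi e_{\bu^{\rm short}}e^{\langle t,g\rangle}]
   =Z(t)P_\bu(t),\qquad
 \E[\psi g_{W_0}e^{\langle t,g\rangle}]=Z(t)K_*(t).
\]
Comparing coefficients, we see that
\begin{equation}\label{eq:cert}
 \textstyle\sum_\bu c_\bu P_\bu=K_*\text{ through degree }D
 \quad\Longrightarrow\quad
 \E[\psi g_{W_0}Q]=\sum_\bu c_\bu\mathcal L_\bu .
\end{equation}
Let $\mathcal T$ send $c$ to coefficient tensors of $\sum c_\bu P_\bu$, by
applying the cumulant matrices to the blocks and discarding orders above $D$.
We show that $\mathcal T$ is close to the identity.

Consider the matrix $\kappa(\bu;\bv)$ from $k\ge1$ short words to $d\ge k$
words, with all lengths fixed. Put $\Omega=n^{2-\epsilon/2}$ and
$E=\sum_{v\in\bv}(|v|-\ell_*)_+$. The weights were chosen so that
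$\omega(v)2^{|v|/2}=\Omega\,2^{-(|v|-\ell_*)_+/2}$. Entries outside
$\mathcal S$ are negligible in Frobenius norm. On $\mathcal S$, Schur's test
and Proposition~\ref{prop:cum} bound the squared norm for
$\|\cdot\|_\omega$ by
\begin{equation}\label{eq:block}
 2^{O(\gamma\Xi)}\,n^{2-2k}\,(\Omega/n^2)^{d-k}\;n^{2d_0}2^{-E/2}.
\end{equation}
This is where the threshold enters, since $\Omega/n^2=(N/n^3)^{1/2}$ at
$N=n^{3-\epsilon}$.

We have $\Xi\le6d\log n+E$ and $E\ge18d_0\log n$. So~\eqref{eq:block} is at
most $n^{-\epsilon(d-1)/2+O(\gamma d)}$. After summing over the
$(m+1)^{k+d}$ length patterns, the block has norm at most $n^{-\epsilon d/10}$
when $d\ge2$. For $k=d=1$, the last assertion of (i) shows in the same way
that the block is within $n^{-1/2}$ of the identity on short words. Subtract
that identity and sum over $d$. A block of $k$ positions then has norm at most
$3n^{-\epsilon k/20}$ for $\|\cdot\|_*$. There are at most $D^k$ such blocks,
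so
\[
 \|\mathcal T-I\|_*\le
 \exp\Big(\sum_{k\ge1}3D^kn^{-\epsilon k/20}\Big)-1=o(1).
\]
Hence~\eqref{eq:cert} has a solution with $\|c\|_*\le2\|K_*\|_*$.

Now average over $W_0$. By (ii) with $k=0$, at most
$2^{(m+|\bv|)/2+O(\gamma\Xi)}$ lists $(W_0,\bv)$ with given lengths matter.
Each $W_0$ has probability $2^{-m}$. Let $d,d_0,E$ refer to $\bv$. By (i), this
length pattern contributes to $\E\|K_*\|_\omega^2$ at most
\[
 2^{O(\gamma\Xi)}\,n^22^{-m/2}\,(\Omega/n^2)^d\,n^{2d_0}2^{-E/2}
 \le n^{-6-\epsilon d/3}.
\]
Summing over patterns gives $\E\|K_*\|_*^2\le n^{-5}$. By
Lemma~\ref{lem:dual},
$|\E[\psi g_{W_0}\widehat f\,]|\le n^{-2}\|\widehat f\|_2$.

Finally, \eqref{eq:center} gives
$f(W_0)=\psi g_{W_0}+(1-\psi)g_{W_0}+\lambda T_{W_0'}\xi$. The second term has
norm $O(n^{-0.45})$, because $|g_{W_0}|\le2$. The squared norm of the third is
the probability that two uniform starts merge within $m-1$ steps, which is
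$O(m^2/n)$. Cauchy--Schwarz proves Theorem~\ref{thm:low}.

\section{Related work}
\paragraph{Learning random automata.}
The closest work is Cheng's~\cite{Cheng}. The observation that consecutive
history lengths reveal same-state products is due to that paper.
Proposition~\ref{prop:table}(b) is an operator-norm form of it, at a history
length just above $\log n$. We also use three estimates from that paper, stated
in Appendix~\ref{app:table}. Its main theorem allows arbitrary accepting sets
and any inverse-polynomial failure probability, which we do not address.
Earlier learners see a label at every step~\cite{Freund} or see the final
state~\cite{AC}. The lower bounds in~\cite{AEKR,DV} use an input distribution
adapted to the target, or a worst-case target.

\paragraph{Spectral and low-degree methods.}
History--test matrices are standard in spectral learning~\cite{HKZ}. Gaussian
contraction and spectral truncation come from tensor
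decomposition~\cite{MSS,SS}. Schramm and Wein~\cite{SW} developed cumulant
bounds for low-degree estimation. Measuring degree by the number of examples
follows Brennan et al.~\cite{BBHLS}. Here the additive noise alone is too weak
on short suffixes, so the certificate also uses the randomness of the table.
Centered path expansions and the removal of tangles follow
Friedman~\cite{Friedman} and Bordenave~\cite{Bordenave}.

\section{Discussion and open problems}
The two exponents agree for fixed $\eta>0$ and $20\log n\le m\le n^{o(1)}$.
Label noise enters the lower bound only in Lemma~\ref{lem:dual}. Can the
randomness of the long prefix replace it? We have also not shown that a
low-degree polynomial succeeds above the threshold, since our learner makes
discrete decisions. Its running time has a large absolute exponent, mainly
from the Gaussian trials. It would be useful to find a learner whose running
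time is close to its sample size.

\appendix
\section{Sums over centered walks}\label{app:walks}
Both theorems use the estimates of this appendix. Let $\gamma>0$ be small,
$\tau=\lfloor\gamma\log n\rfloor$ and $K=\lceil n^{\gamma^2}\rceil$.

\subsection{A weight that removes tangles}
View the table as a digraph with one edge for each \emph{cell} $(x,a)$. The
excess $\ex$ of a graph is its number of edges minus its number of vertices. A
\emph{tangle} is a connected graph of excess one, with minimum degree at least
two and at most $\tau$ edges. Connectivity and degree ignore directions. Let
$\mathcal G$ be the event that the table has no tangle.

For a partial table $J$, let $\ind_J$ indicate that it is present, and put
\[
 \sigma(J)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}
           \ind\{J'\text{ has no tangle}\}.
\]
Then $\ind_{\mathcal G}=\sum_J\sigma(J)\ind_J$ and $|\sigma(J)|\le2^{|J|}$. The
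function $\sigma$ is multiplicative over components and vanishes unless $J$ is
a union of tangles. From now on $J$ denotes such a union. Define
\[
 \psi(z)=\sum_{\ex J\le K}z^{\ex J}\sigma(J)\ind_J,\qquad\psi=\psi(1).
\]
Proper subgraphs of a tangle have excess at most zero. Adding a tangle not yet
contained in a union therefore raises its excess by between $1$ and $\tau$. A
union of excess $j$ thus has at most $j\tau$ edges. They form at most $3j$
chains between vertices of degree at least three. Counting directions and
letters, there are $(j\tau)^{O(j)}4^{j\tau}$ isomorphism types. Each has at
most $n^{-j}$ expected copies. So
\begin{equation}\label{eq:unions}
 \sum_{\ex J=j}81^{|J|}\,\E\ind_J\le n^{-0.9j}\qquad(1\le j\le4K\tau).
\end{equation}
This gives $\Pr(\mathcal G^c)\le n^{-0.9}$ and, on expanding the fourth power,
$\E\psi^4\le2$. If $\psi\ne\ind_{\mathcal G}$, the table contains a union with
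excess in $(K,K+\tau]$. This has probability at most $n^{-0.9K}$.
Cauchy--Schwarz proves~\eqref{eq:psi}.

\subsection{Diagrams and their shapes}
A \emph{system} consists of $r$ labeled walks of total length $L$, where
$L+r\le n^{\gamma^3}$. An \emph{assignment} places a state at every position.
The value of the system is
\[
 \mathrm{Val}=\sum_{\text{assignments}}\phi\,
  \prod_{\text{steps }x\xrightarrow{a}y}M_a(x,y),
\]
where $|\phi|\le1$ is a fixed function of the assignment. It may impose
equalities or inequalities between positions, or be an expectation over signs.

A \emph{diagram} is an assignment in which each step is declared \emph{real}
or a \emph{jump}, so that real steps from the same cell have the same head.
Real steps from one cell form one edge, and every jump is a separate edge.
Expanding $|M_a|\le T_a+1/n$ shows that the expected absolute product is at
most the sum of $n^{-\#\text{edges}}$ over these declarations. Let
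$\chi=\#\text{vertices}-\#\text{edges}$. When the walks are read in order,
exactly $r-\chi$ starts or new edges land on an old vertex. We call these
\emph{returns}.

The \emph{defect} is the least integer $q$ such that there are at most $q$
returns and at most $\tau q$ cells are used exactly once. A diagram is
\emph{tame} if its real edges contain no tangle. Its \emph{shape} forgets the
letters and the names of the states.

\begin{lemma}\label{lem:walk}
Let $0\le q\le K$.
\begin{enumerate}
\item[(a)] $|\E[\psi\,\mathrm{Val}]|\le3\cdot2^Ln^{r-q/5}+\sum n^\chi$, where
the sum is over the shapes of tame diagrams of defect at most $q$ with the
given labels and $\phi\ne0$.
\item[(b)] For given lengths, and over all labels, there are at most
$2^{(\tau+2)q}(L+r)^{O(q+r+L/\tau)}$ such shapes. In each, at most $(\tau+2)q$
edges are traversed only once.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Rows of $M_a$ have absolute sum at most two. The absolute products
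therefore sum to at most $2^Ln^r$ on every table. If a cell is used exactly
once and is not in $J$, then $\E[\ind_J\prod M]=0$. Assignments with more than
$\tau q$ such cells thus involve only $\ex J>q$, and~\eqref{eq:unions} bounds
their total by $2^Ln^{r-q/5}$. For the other assignments, replace $\psi$ by
$\ind_{\mathcal G}$ at the same cost, and expand into diagrams. Only tame
diagrams contribute. For a fixed set of jumps, $n^{-r-\#\text{edges}}$ is the
probability of the diagram when starts, jumps and new cells are uniform. More
than $q$ returns occur with probability at most $((L+r)^2/n)^{q+1}$. There are
$2^L$ sets of jumps. Each remaining shape has at most $n^{\#\text{vertices}}$
assignments.

(b) The sums of $(\text{in-degree}-1)_+$ and of $(\text{out-degree}-1)_+$ are
both at most $q$. For the second, note that there are at most $r$ sinks. An
edge traversed once either comes from a cell used once or leaves a vertex of
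out-degree at least two. This gives the last assertion.

Cut at branch vertices and at the ends of the walks. There are $O(q+r)$
chains, and hence $(L+r)^{O(q+r)}$ graphs. Each chain containing a jump is
traversed once, and we record when. Divide the remaining real parts of the
walks into $O(q+r+L/\tau)$ pieces of length at most $\tau/3$. At most two real
walks of such a length join two given vertices. Indeed, three of them would
form a connected graph with at most $\tau$ edges and two independent cycles,
which contains a tangle. Each piece is thus specified by its length, its
endpoints and one bit. Finally choose the jumps among the edges traversed
once.
\end{proof}

\section{Estimates for the random table}\label{app:table}
We prove Proposition~\ref{prop:table}. The following known statements hold
with probability $1-o(1)$, for each fixed $C$.
\begin{enumerate}
\item[(K1)] There is one recurrent component, and $\pi_x\ge n^{-2}$ on it
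\cite[Thm.~2]{ABP}.
\item[(K2)] All words of length at most $C\log n$ have fibers of size
$(\log n)^{O(1)}$ \cite[App.~B.2]{Cheng}.
\item[(K3)] $n\|\pi T_u\|^2=|u|+2+O(n^{-1/3})$ for all $|u|\le C\log n$
\cite[App.~B.4]{Cheng}.
\item[(K4)] Any two states in different classes stay distinct under at least
$1/32$ of the words of each length up to $C\log n$ \cite[App.~B.5]{Cheng}.
\end{enumerate}

\subsection{Two rules for moments}
We bound $k$th moments for a fixed even $k$. Each is an average of systems
with $O(k)$ walks of length $O(\log n)$, whose letters are independent fair
variables. A variable labels one step, or corresponding steps of two
\emph{twin} walks. Apply Lemma~\ref{lem:walk} with $q$ a large multiple of
$k$. By~\eqref{eq:psi}, the moment on $\mathcal G$ is at most
\[
 n^{-100k}+n^{O(\gamma k)}\max_{\text{shapes}}\,n^\chi\Pr(\text{the letters fit
 the shape}).
\]
All steps on one edge must carry the same letter, and only
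$O(\gamma k\log n)$ edges are traversed once. We omit the factors
$n^{O(\gamma k)}$ below. Since $\gamma$ and $k$ are arbitrary, a bound
$n^{O(1)}\beta^k$ on the moment gives $n^{o(1)}\beta$ with high probability.

\emph{Rule 1.} Suppose $j$ variables never label two steps on the same edge.
Then the fit probability is at most $2^{-j/2}$, because each of them, apart
from those on edges traversed once, must equal another variable.

\emph{Rule 2.} Suppose each pair of twins shares a word of length $j$, and
joining the twins of every pair would connect the diagram. If $a$ components
are trees, then $\chi\le a$ and the fit probability is at most $2^{-j(a-1)}$.
To see this, choose a rooted spanning tree of the components, with twin pairs
as its edges. In a nonroot tree component, the twin leading to its parent is a
simple path. Each of its letters on a shared edge equals a letter of some
other word. If that word belongs to the spanning tree, it leads to a child.
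Working upward from the leaves, at least $a-1$ words are therefore determined
by the remaining variables.

\subsection{Mixing and operator norms}
Put $\bar M=(M_0+M_1)/2$. The system for $\tr(\bar M^t\bar M^{t\top})^{k/2}$
is connected, so Rule~1 bounds it by $n2^{-kt/2}$. By~\eqref{eq:center},
$P^t-\ind\pi=(I-\ind\pi)\bar M^t$, and $\|\ind\pi\|=O(1)$ by (K3). With
$H=\lceil20\log n\rceil$, this gives $\|\pi-\lambda P^H\|\le n^{-9}$. Together
with (K1) and (K2), it proves (a). In later moments we replace $n\pi$, with
negligible error, by
\[
 \textstyle n\lambda P^H=\sum_{h\le H}\ind^\top\bar M^h .
\]
Thus $n\pi$ is a sum of \emph{tails}: walks with a free start and their own
letter variables. The same holds for $\Delta$, with one more signed step.

By~\eqref{eq:center}, $V$ is the matrix with columns $B^{-1/2}M_v\xi$ plus a
rank-one matrix. Hoeffding's inequality and (K2) give
$|\lambda T_{v'}\xi|\le n^{-1/2+o(1)}$, so the latter has norm $n^{o(1)}$. For
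the former, Rule~2 bounds the trace of the $k$th power of its Gram matrix by
$\max_a n^a\min(1,B^{1-a})\le n$. Hence $\|V\|\le n^{o(1)}$.

For the history matrix, put
\[
 X_0=\Delta^\top\Delta+n\pi^\top\pi-n\diag\pi,\qquad
 X_j=\E_{|u|=j}T_u^\top X_0T_u .
\]
Then $X_b=U^\top U-n\diag\pi$. Every $X_j$ with $j\le b$ has zero row sums and
entries at most $n^{o(1)}$ in absolute value. In particular
$X_j=\E M_u^\top X_0M_u$. The parallelogram law and (K3) give
$\tr X_j=O(n^{2/3})$.

Let $i=\lfloor j/2\rfloor$, and write $X_i=\diag(d)+O_i$, where $O_i$ has zero
diagonal. For $|u|=j-i$ put $r_u=\lambda T_{u'}$. By~\eqref{eq:center},
\begin{equation}\label{eq:split}
 X_j=\diag(dP^{j-i})+\underbrace{\E M_u^\top O_iM_u}_{A_j}
 -\E\big[(dM_u)^\top r_u+r_u^\top dM_u+(d\ind)r_u^\top r_u\big].
\end{equation}
By (K2), the last term has entries at most $n^{-1+o(1)}\|d\|_\infty$.

An entry of $A_j$ consists of two twins of length $j$, preceded by tails and
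required to be distinct at time $i$. For the term $n\diag\pi$ they start
together at the end of one tail. In a product of $k$ entries, call a pair
\emph{apart} if its twins are distinct throughout $[0,i]$ or throughout
$[i,j]$. Any other pair separates and meets again. One of the two steps at
the separation is a jump. Deleting one such jump for each of these pairs
disconnects nothing, so each adds one to the cycle rank.

Consider $\tr A_j^k$ or $\sum_{x,y}A_j(x,y)^k$. If $k'$ pairs are apart, there
are at most $2+k'$ components. For $k'\le k/4$ we get $\chi\le2-k/2$. For
$k'>k/4$, Rule~1 bounds the fit probability by $2^{-kj/17}$. The sum of
entries has at most two components, so it is at most
$n^2(n^{-k/2}+2^{-kj/17})$. For the trace at $j=b$, Rule~2 also applies, and
\[
 n^a\min(B^{1-a},B^{-k/17})\le n(n/B)^{k/17}.
\]
Thus $A_j$ has entries at most $n^{-\delta}$ for $\ell\le j\le b$, and
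$\|A_b\|\le n^{-\delta}$.

Next, $dP^{j-i}=d\bar M^{j-i}+(\tr X_i)\lambda P^{j-i-1}$. The second vector
has entries at most $n^{-1/3+o(1)}$. The system for
$\sum_x(d\bar M^{j-i})_x^k$ is connected, so Rule~1 bounds it by
$n2^{-k(j-i)/2}$. By~\eqref{eq:split}, all entries of $X_j$ are at most
$n^{-\delta}$ for $\ell\le j\le b$. Apply~\eqref{eq:split} again at $j=b$, now
with $\|d\|_\infty\le n^{-\delta}$. All three terms have small operator norm,
which proves (b). Finally $S-\diag\mu$ differs from
$T_{0^\ell}^\top X_\ell T_{0^\ell}$ by entries of size $n^{-1+o(1)}$. With
(K2), this proves (c).

\subsection{Separation and isolated states}
Let $v,v'$ be independent uniform words of length $b$. Write $VV^\top=R+F$,
where $R_{xy}=\Pr_v(xv=yv)$. Given the table, $F_{xy}$ is a quadratic form in
the signs with zero diagonal. Its variance is the probability that
\begin{equation}\label{eq:pairing}
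 \{xv,yv\}=\{xv',yv'\}\quad\text{and}\quad xv\ne yv .
\end{equation}
This is at most $2\max_zP^b(x,z)\le n^{-1/2}$. The Hanson--Wright inequality
gives $\max|F_{xy}|=o(1)$, and (K4) proves (d).

For $v\ne v'$, the event~\eqref{eq:pairing} requires two returns when we
expose the table along $v$ and $v'$ from $x$ and $y$. Suppose there is at most
one. A disconnected graph would need $xv=xv'$ and $yv=yv'$, hence two cycles.
A connected graph is a tree, so $xv=yv'$ and $yv=xv'$. All four walks then
pass through the head of the return. By uniqueness of paths, they do so at one
time within the common prefix of $v,v'$. This contradicts $xv\ne yv$. Hence
$\E F_{xy}^2\le1/B+n^{-2+o(1)}$. With high probability, all but
$n^{1-\epsilon/3}$ rows of $F$ have norm at most $n^{-\epsilon/4}$.

Now let two uniform starts read independent words of length $H$, then
$0^\ell$, and then each of $v,v'$. Consider the event that they are distinct
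after $0^\ell$ and merge under both continuations. Two returns have
probability $n^{-2+o(1)}$. With one return, that return is the merge, and it
occurs at some step $t$ of the common prefix. This has probability at most
$\sum_{t\ge1}2^{-t}/n$. By Markov's inequality, with high probability
\[
 \textstyle\sum_x\mu_x\sum_{y\ne x}\mu_yR_{xy}^2\le n\sqrt\ell .
\]
By (K3), $\sum\mu_x^2\ge n\ell$. States with $\mu_x<1$, or with inner sum above
$\mu_x\ell^{-1/4}$, contribute only $o(n\ell)$ to $\sum\mu_x^2$. Since
$\mu_x\le n^{o(1)}$, there remain $n^{1-o(1)}$ states with
\[
 \textstyle\mu_x\ge1,\qquad\sum_y\mu_yR_{xy}^2=(1+o(1))\mu_x,\qquad
 \|F_x\|\le n^{-\epsilon/4}.
\]
The two quantities in (e) are the quadratic forms of $\diag\mu$ and of the
entrywise product $S\circ VV^\top$, evaluated at $R_x+F_x$. Both matrices have
norm at most $n^{o(1)}$, since the second equals
$\E_w\diag(a_w)VV^\top\diag(a_w)$. We may thus drop $F_x$. By (K2),
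$\|R_x\|_1\le n^{o(1)}$, so (c) lets us replace $S$ by $\diag\mu$. This
proves (e).

For (f), Rule~1 applied to the connected system for
$\sum_x(\bar M^\ell n\pi^\top)_x^k$ shows that the entries of
$\bar M^\ell n\pi^\top$ are $o(1)$. So $P^\ell n\pi^\top$ is constant up to
$o(1)$. Its average under $\pi$ is $n\|\pi\|^2\ge1$. Since
$n\pi_x\le n^{o(1)}$, from every state a fraction $n^{-o(1)}$ of the words of
length $\ell$ lead to a state of mass at least $1/(2n)$.

With high probability, the out-neighborhood of every pair to depth $2\ell+1$
has at most two returns, because three have probability
$O(n^{12\epsilon-3})$. The pair can merge only at the head of a return. By
(a), it merges at a time in $(\ell,2\ell+1]$ with probability at most
$n^{-\epsilon/3}$. By (K4), a fraction $n^{-o(1)}$ of the words of length
$2\ell$ keep $x,y$ distinct for $\ell$ steps and take $x$ to a state of mass at
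least $1/(2n)$. Some of these words therefore leave the pair in different
classes. This proves (f).

\section{Bounds on the cumulants}\label{app:cum}
We prove Proposition~\ref{prop:cum}. Each entry of $\bu$ or $\bv$ is a centered
walk with a sign at its end. The starts of the $d-d_0$ shorter walks in $\bv$
carry a factor $1/n$. The walks of $\bu$ have distinct ends, so a moment
vanishes unless it contains at least as many entries of $\bv$ as of $\bu$.
This gives $\kappa=0$ for $d<k$.

\subsection{Connected diagrams}
Replace $\psi$ by $\psi(z)$. For $|z|\le\sqrt n$, \eqref{eq:unions} gives
$\E|\psi(z)-1|=o(1)$. The cumulant is therefore analytic there and bounded by
$2^{O(\Xi)}$. By Cauchy's estimate, its Taylor terms above order $K$ contribute
at most $2^{O(\Xi)}n^{-K/2}$ at $z=1$, which is negligible. For orders $j\le K$
we may ignore the truncation in $\psi(z)$.

Give a formal variable to each assignment of each walk and to each connected
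$J$. Set a monomial to zero if it uses the same walk twice. Let $\mathcal F$ be
the resulting generating function of weighted moments. The cumulant is the
sum of the coefficients of $\log\mathcal F$ that use every walk once. If two
families of variables involve disjoint sets of states, then $\mathcal F$
restricted to them factors. Indeed, their cells and signs are independent, and
all disjointness constraints between them hold automatically. Only monomials
with connected support therefore occur in $\log\mathcal F$.

Expand $\log\mathcal F=\sum_p(-1)^{p-1}(\mathcal F-1)^p/p$. A term of order
$z^j$ has at most $k+d+j$ blocks, each consisting of some walks and a union
$J_i$. It vanishes if a block uses a cell exactly once outside its $J_i$. Bound
every other term by diagrams as before. Treat the edges of $J_i$ as real, and
keep the edges of different blocks separate. The combined graph is connected.
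If its cycle rank is $\rho$, summing over the names of its states gives at most
$n^{1-\rho}$, before the factors for the starts.

For fixed labels and $\rho$, we count these graphs in three steps.
\begin{itemize}
\item The $J_i$ form a graph of excess between $j$ and $\rho$, with at most
$\rho\tau$ edges and $3\rho$ chains. Its type and its division into blocks,
weighted by $\prod|\sigma(J_i)|$, contribute $n^{O(\gamma\rho)}$.
\item A jump shares its cell with another edge. It therefore leaves the start
of a walk or a vertex of degree at least three. There are at most $2(k+d)$
leaves, so there are $O(\rho+k+d)$ jumps.
\item Given the $J_i$, the blocks of the walks and the jumps, the graph is
determined by the positions and targets of at most $\rho+k+d$ returns.
\end{itemize}
The graph has size at most $n^{2\gamma^2}$, so the total count is
$n^{O(\gamma)(\rho+k+d)}$. Summing over $\rho\ge0$ gives the general bound
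in (i).

Let $k=d=1$ and $d_0=0$. Terms with $\rho\ge1$ contribute $n^{-1+O(\gamma)}$.
In a nonzero term with $\rho=0$, there is no tangle, and the signs force one
block and a common endpoint. The two walks are paths in a tree and use the same
cells, so they coincide. This requires the same word $v$ in both lists. The
assignments in which the two walks coincide, with $J$ empty, contribute exactly
\[
 (n-1)(n-2)\cdots(n-|v|)\,\big(n^{-1}(1-n^{-1})\big)^{|v|}=1-O(m^2/n).
\]
This completes (i).

\subsection{Counting the labels}
For a sublist, consider the least defect of a tame diagram in which the walks
of $\bu$ are simple and disjoint. It is at most $K$, since all walks can be
placed apart. Disjoint unions show that it is subadditive over sublists. Let
$q=\lceil C\Xi/\log n\rceil$, for a large absolute constant $C$. Let
$\mathcal S$ consist of the pairs whose least defect is at most $q$.

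Outside $\mathcal S$, the least defects of the blocks of any partition add up
to more than $q$. Apply Lemma~\ref{lem:walk}(a) to each block, just below its
least defect, so that the sum over shapes is empty. For a block of defect zero
use the trivial bound $2^{L+1}n^r$. Summing over partitions gives
$|\kappa|\le2^{O(\Xi)}n^{-q/5}\le2^{-10\Xi}$.

By Lemma~\ref{lem:walk}(b), the pairs in $\mathcal S$ arise by putting letters
on the edges of $2^{O(\gamma\Xi)}$ shapes. Each shape has $O(\gamma\Xi)$ edges
traversed once, and hence at most $(|\bu|+|\bv|)/2+O(\gamma\Xi)$ edges. The
list $\bu$ fixes the letters on $|\bu|$ distinct edges. The list $\bv$ fixes
all letters except some on edges traversed once. This proves (ii).

\end{document}
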